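# The Runtime–Precision Tradeoff of Gradient Coding across Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block coordinate gradient coding lets partial stragglers contribute by computing a gradient one coordinate at a time, but leaves open whether all of their work can be put to use. This paper studies the question for $N$ workers with unknown random speeds that evaluate derivatives along arbitrary directions with error $\nu$. For large models, random directions give relative mean squared error $O(\nu^2/(\varepsilon+\nu))$ at $1+\varepsilon$ times the runtime of perfect load balancing. The main result is a converse for all schemes, which matches this bound up to $O(N^{-1/2})$ in the exponents. Thus, when no work is wasted, only a fraction $1/2+O(N^{-1/2})$ of the computed digits survives decoding. The converse follows from a lower bound on the number of small singular values of matrices formed from prefixes of any $N\ge3$ lists of vectors. It also shows that universally decodable matrices over the real or complex numbers amplify noise polynomially in the dimension, already for three workers. The loss is caused by sequential computation: it is bounded independently of the dimension if each worker knows its own final progress in advance.

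## I. Introduction

In distributed learning, a master divides the computation of a gradient among workers whose speeds it cannot predict. Most slow workers are *partial stragglers*, which finish part of their work. The natural target is therefore the *ideal runtime*, at which the workers together have done just enough work for one gradient.

Several families of schemes pursue this target. For general gradients, gradient coding [3] replicates samples, computation scheduling [4] optimizes the order of the replicas, and the protocol in [5] uses feedback from the master. Wang, Cui, Li, Zou and Xiong [1], [2] make the coordinate the unit of computation and optimize the redundancy of each coordinate. For matrix-vector products, rateless codes [6] and universally decodable matrices [7]–[9] decode from nearly any, or any, sufficiently large collection of prefixes of the workers' results. Their condition numbers are studied in [9], [10].

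The coordinate model of [1] connects the two settings. A general gradient is nonlinear in the samples, but a derivative is linear in its direction, so the directions can be coded. Coded directions were used for black-box optimization in [11]. In exact arithmetic they essentially reach the ideal runtime, and the remaining question is how much precision they lose. The literature on erasure-robust frames [12], [13] treats rows that can be erased individually. Here only $N$ prefix lengths vary, however large the dimension is, and for $N=2$ there is no loss at all. To our knowledge, no general converse for this setting was available.

This paper determines the tradeoff between runtime and precision, up to exponents that vanish as $N$ grows. First, we bound the error of random directions by a standard calculation (Theorem 1). Then, we reduce the optimization over all schemes to a question about singular values, and prove that any $N\ge3$ lists produce many small ones (Theorem 2). The proof applies Welch's argument [14] at each scale and adds the scales, in the spirit of Roth's theorem on irregularities of distribution [15]. Next, we deduce the converse (Theorem 3) and a worst-case bound that also applies to coded matrix-vector multiplication (Corollary 1). Finally, two explicit constructions show that the converse needs sequential computation and that its exponent must depend on $N$. The exact exponent for a fixed $N\ge3$ is not determined.

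## II. System Setting

We use the system of [1]. There are $N$ workers, indexed by $[N]\triangleq\{1,\dots,N\}$, with positive i.i.d. CPU cycle times $\mathbf T=(T_n)_{n\in[N]}$. We assume that their density is bounded away from zero on some interval, as is the case for shifted-exponential distributions.

The $M$ samples are split into $N$ equal subsets. Let $g_i\in\mathbb R^L$ be the gradient on subset $i$. The master wants $g\triangleq\sum_i g_i$. The number of local partial derivatives is $K\triangleq NL$.

An *evaluation* selects a subset $i$ and a direction $v\in\mathbb R^L$ with $\|v\|\le1$. It returns $\langle v,g_i\rangle$ plus an independent $\mathcal N(0,\nu^2)$ error, where $0<\nu\le1$. It takes $Mb/N$ cycles, the cost of one local partial derivative in [1]. Equal cost for all directions is appropriate for finite differences and forward-mode differentiation. As in [1], we do not model reverse-mode differentiation, which produces all coordinates together.

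A *scheme* gives each worker an ordered list of evaluations, padded with zero directions if it is finite. An entry may depend on random seeds and on that worker's earlier outputs, but not on $\mathbf T$. Storage, messages and the master's estimator are unrestricted. The scheme of [1] is the special case in which each worker evaluates the $l$-th coordinate direction on $s_l+1$ subsets, for $l=1,\dots,L$.

The ideal runtime, at which the total work equals $K$ evaluations, is
$$\tau_0(\mathbf T)\triangleq\frac{MLb}{\sum_n 1/T_n}.$$
Let $\varepsilon\in[0,1]$. At time $(1+\varepsilon)\tau_0(\mathbf T)$, the number of evaluations finished by worker $n$ is
$$k_n(\mathbf T)=\lfloor(1+\varepsilon)Kp_n\rfloor,\qquad p_n\triangleq\frac{1/T_n}{\sum_m1/T_m}.\tag{1}$$
We take the $g_i$ to be independent standard Gaussian vectors, independent of $\mathbf T$. The *distortion* of the master's estimate $\hat g$ at this time is
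$$D\triangleq\frac{\mathbb E\|\hat g-g\|^2}{\mathbb E\|g\|^2}.$$
Evaluating every local partial derivative once gives $D\le\nu^2$. This is the benchmark for known speeds.

## III. Gradient Coding across Coordinates

The following scheme has the two phases of [1], but codes the directions.

**Sample Allocation Phase**: Every worker receives all $N$ subsets and a list of independent, uniformly random unit vectors in $\mathbb R^L$.

**Collaborative Training Phase**: For each direction in turn, the worker evaluates it on all subsets and sends the sum. The master outputs the conditional mean of $g$.

**Theorem 1 (Distortion of Random Directions):** If $L\max\{\varepsilon,\nu\}\ge2(N+1)$, then
$$D\le\frac{4\nu^2}{\max\{\varepsilon,\nu\}}.$$

*Proof:* With $r$ received sums, the distortion is $\phi(r)/L$, where
$$\phi(r)\triangleq\mathbb E\operatorname{tr}\Big(I+\nu^{-2}\sum_{t\le r}v_tv_t^{\mathsf T}\Big)^{-1}.$$
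Adding a direction decreases this inverse by a matrix of rank and norm at most one. Hence $0\le\phi(r)-\phi(r+1)\le1$.

Write $v_t=w_t/\|w_t\|$ with $w_t\sim\mathcal N(0,I/L)$, so that $\mathbb E[w_tw_t^{\mathsf T}\mid v_t]=v_tv_t^{\mathsf T}$. Convexity of the trace of the inverse and the mean of the inverse Wishart distribution give
$$\phi(r)\le\nu^2\,\mathbb E\operatorname{tr}\Big(\sum_{t\le r}w_tw_t^{\mathsf T}\Big)^{-1}=\frac{\nu^2L^2}{r-L-1},\qquad r\ge L+2.$$

Let $h\triangleq\max\{\varepsilon,\nu\}$ and $r_0\triangleq\lceil(1+h)L\rceil-N$. Then $r_0-L-1\ge hL/2$, so $\phi(r_0)\le2\nu^2L/h$. By (1), the master receives $r\ge\lceil(1+\varepsilon)L\rceil-N$ sums. If $\varepsilon\ge\nu$, then $r\ge r_0$ and the claim follows. Otherwise $r_0-r\le\lceil\nu L\rceil\le2\nu L$, and $\phi(r)\le4\nu L$. ∎

At the ideal runtime, Theorem 1 gives distortion of order $\nu$, against the benchmark $\nu^2$. We next ask whether better lists can close this gap.

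## IV. Optimization over All Schemes

**Problem 1 (Distortion Minimization):** For given $N$, $L$, $\varepsilon$, $\nu$ and distribution of $T_n$, find
$$D^*\triangleq\inf_{\text{schemes}}D.$$

Stack $g_1,\dots,g_N$ into $\mathbf g\in\mathbb R^K$. The $t$-th evaluation of worker $n$ measures $\langle u_{n,t},\mathbf g\rangle$, where $\|u_{n,t}\|\le1$ and $u_{n,t}$ is supported on one subset. For a *progress vector* $\mathbf k\in\mathbb N^N$, define
$$|\mathbf k|\triangleq\sum_nk_n,\qquad S_{\mathbf k}\triangleq\sum_n\sum_{t\le k_n}u_{n,t}u_{n,t}^*=A_{\mathbf k}^*A_{\mathbf k},$$
where $A_{\mathbf k}$ has the rows $u_{n,t}^*$, $t\le k_n$.

**Lemma 1 (Reduction to Eigenvalues):** For every scheme, the lists $(u_{n,t})$ are independent of $\mathbf T$, and
$$D\ge\frac1K\,\mathbb E\operatorname{tr}\big(I+\nu^{-2}S_{\mathbf k(\mathbf T)}\big)^{-1}.$$

*Proof:* The complete lists are functions of $\mathbf g$, the evaluation errors and the seeds, which proves the first claim.

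Reveal to the master $\mathbf T$, all seeds and all finished outputs $y_{n,t}$. These determine the directions that were used. The posterior density of $\mathbf g$ is proportional to
$$\exp\Big(-\frac{\|\mathbf g\|^2}2-\sum_n\sum_{t\le k_n(\mathbf T)}\frac{(y_{n,t}-\langle u_{n,t},\mathbf g\rangle)^2}{2\nu^2}\Big).$$
Its covariance is $(I+\nu^{-2}S_{\mathbf k(\mathbf T)})^{-1}$, which is block diagonal with one block per subset. The posterior covariance of $g$ is the sum of the blocks and has the same trace. Finally, $\mathbb E\|g\|^2=K$. ∎

By Lemma 1, it suffices to count small eigenvalues. Let $\beta_\sigma(\mathbf k)$ be the number of eigenvalues of $S_{\mathbf k}$ that are less than $\sigma^2$. Interlacing gives, for $\mathbf k\le\mathbf k'$ componentwise,
$$\beta_\sigma(\mathbf k')\le\beta_\sigma(\mathbf k)\le\beta_\sigma(\mathbf k')+|\mathbf k'|-|\mathbf k|.\tag{2}$$

## V. Lower Bounds

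In Sec. V-A and Sec. V-B, the $u_{n,t}$ are arbitrary fixed vectors in $\mathbb C^K$ of norm at most one. Logarithms are natural, $\mathbf e_n$ is the $n$-th unit progress vector, and $a_+\triangleq\max\{a,0\}$.

### A. Overlap between Workers

Fix $\sigma\in(0,1]$ and $\eta\in(0,1)$, and let $\rho\triangleq\eta\sigma^2$. Define
$$\Phi(\mathbf k)\triangleq\log\det(I+S_{\mathbf k}/\rho).$$
For $n\ne m$ and an integer $j$, define the *overlap*
$$\Delta_{nm}(\mathbf k,j)\triangleq\Phi(\mathbf k+j\mathbf e_n)+\Phi(\mathbf k+j\mathbf e_m)-\Phi(\mathbf k)-\Phi(\mathbf k+j\mathbf e_n+j\mathbf e_m).$$
For $j>0$, it measures the information shared by the next $j$ evaluations of the two workers.

With $u=u_{n,k_n+1}$, we have
$$\Phi(\mathbf k+\mathbf e_n)-\Phi(\mathbf k)=\log\big(1+u^*(\rho I+S_{\mathbf k})^{-1}u\big).$$
This increment is nonincreasing in $k_m$ and lies in $[0,\Lambda]$, where $\Lambda\triangleq\log(1+1/\rho)$. By telescoping,
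$$\Delta_{nm}(\mathbf k,1)\ge0,\qquad\sum_{t\ge0}\Delta_{nm}(\mathbf k+t\mathbf e_m,1)\le\Lambda.\tag{3}$$

So the total overlap along a line is at most about $2\log(1/\sigma)$. The next lemma shows that stable decoding at $|\mathbf k|=K$ forces overlap at every scale, on both sides of this threshold.

**Lemma 2 (Overlap at One Scale):** Let $1\le j\le d$ be integers, let $r\ge j$ be real, and let $s\in\{+1,-1\}$. Suppose that $|\mathbf k|=K-sd$ and that $\mathbf k+sd\mathbf e_n\in\mathbb N^N$ for all $n$. Put
$$\beta_n\triangleq\beta_\sigma(\mathbf k+sd\mathbf e_n),\qquad y\triangleq\frac{1-\eta}N\sum_n(j-\beta_n)_+.$$
Then
$$\frac1{N(N-1)}\sum_{n\ne m}\Delta_{nm}(\mathbf k,sj)\ge r\log\frac{N-1}{N\big(1-y^2/(dr)\big)}.\tag{4}$$

*Proof:* We first construct matrices $0\prec\Sigma\preceq I$ and $0\preceq Q_n\preceq I$, with $\operatorname{rank}Q_n\le j$, that have three properties:

(i) $\Sigma$ is the identity on a subspace of dimension $d$.

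(ii) $R_n\triangleq\Sigma^{1/2}(I-Q_n)\Sigma^{1/2}$ has at most $d-j+\beta_n$ eigenvalues above $\eta$.

(iii) $\Delta_{nm}(\mathbf k,sj)=-\log\det(I-Q_nQ_m)$.

*Case $s=+1$.* Let
$$\Sigma=(I+S_{\mathbf k}/\rho)^{-1},\quad X_n=\Sigma^{1/2}(S_{\mathbf k+j\mathbf e_n}-S_{\mathbf k})\Sigma^{1/2}/\rho,\quad Q_n=I-(I+X_n)^{-1}.$$
Property (i) holds because $\dim\ker S_{\mathbf k}\ge d$. We have $R_n=(I+S_{\mathbf k+j\mathbf e_n}/\rho)^{-1}$. Each eigenvalue of $S_{\mathbf k+j\mathbf e_n}$ that is at least $\sigma^2$ gives an eigenvalue of $R_n$ below $\eta$, so (ii) follows from (2). Property (iii) follows by taking determinants in
$$I+X_n+X_m=(I+X_n)(I-Q_nQ_m)(I+X_m).$$

*Case $s=-1$.* Let $\Sigma=(I+A_{\mathbf k}A_{\mathbf k}^*/\rho)^{-1}$, which has order $K+d$. Let $V_n$ consist of the columns of $\Sigma^{1/2}$ indexed by the last $j$ rows of worker $n$. Let $Q_n=V_n(V_n^*V_n)^{-1}V_n^*$. Property (i) holds because $\dim\ker A_{\mathbf k}^*\ge d$.

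By block inversion, $R_n$ is $(I+A_{\mathbf k-j\mathbf e_n}A_{\mathbf k-j\mathbf e_n}^*/\rho)^{-1}$ padded with zeros. The matrix $A_{\mathbf k-j\mathbf e_n}$ has $K+d-j$ rows. By (2), at least $K-\beta_n$ of its singular values are at least $\sigma$. This gives (ii).

Jacobi's identity for complementary minors gives
$$\Phi(\mathbf k-j\mathbf e_n)-\Phi(\mathbf k)=\log\det(V_n^*V_n).$$
The same formula holds with $[V_n\ V_m]$ when the rows of both workers are removed. The Gram determinant of $[V_n\ V_m]$ equals $\det(V_n^*V_n)\det(V_m^*V_m)\det(I-Q_nQ_m)$. This gives (iii).

*Both cases.* Let $P$ be the orthogonal projection onto the subspace in (i), so that $\Sigma^{1/2}P=P$. The trace of $PR_n$ is at most the sum of the $d$ largest eigenvalues of $R_n$. By (ii) and $R_n\preceq I$,
$$\operatorname{tr}(PQ_n)=d-\operatorname{tr}(PR_n)\ge(1-\eta)(j-\beta_n)_+.$$
The Cauchy–Schwarz inequality then gives $\|\sum_nQ_n\|_{\rm F}^2\ge(Ny)^2/d$. Since $\operatorname{tr}Q_n^2\le r$,
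$$\frac1{N(N-1)}\sum_{n\ne m}\operatorname{tr}(Q_nQ_m)\ge\frac{Ny^2/d-r}{N-1}.\tag{5}$$

The eigenvalues of $Q_nQ_m$ are those of $Q_n^{1/2}Q_mQ_n^{1/2}$. They lie in $[0,1)$, by (iii), and at most $j\le r$ of them are nonzero. By (iii) and convexity of $-\log(1-\cdot)$,
$$\Delta_{nm}(\mathbf k,sj)\ge-r\log\big(1-\operatorname{tr}(Q_nQ_m)/r\big).$$
Averaging over pairs, using convexity again and substituting (5) gives (4). ∎

### B. Small Singular Values

For $0<x<1/2$, define
$$\omega(x)\triangleq\int_0^x\!\!\int_0^x\frac{da\,da'}{1-a-a'}=(1-2x)\log(1-2x)-2(1-x)\log(1-x).$$
For $N\ge3$, define
$$\gamma_N\triangleq\sup_{1/N<x<1/2}\ \frac x{\omega(x)}\log\frac{N-1}{N(1-x)}.\tag{6}$$
The integral shows that $-x\log(1-x)\le\omega(x)\le x^2/(1-2x)$. The logarithm in (6) lies between $(Nx-1)/(N-1)$ and $-\log(1-x)$. Taking $x=1/\sqrt{2N}$ for the lower bound, we obtain
$$0<\big(1-\sqrt{2/N}\big)^2<\gamma_N\le1.\tag{7}$$

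For $\lambda\in(0,1)$, consider the nearly balanced progress vectors
$$\mathcal S_\lambda\triangleq\{\mathbf k\in\mathbb N^N:\ |\mathbf k|=K,\ k_n\ge(1-\lambda)K/N\text{ for all }n\}.$$

**Theorem 2 (Small Singular Values of Arbitrary Lists):** Let $N\ge3$, $0<\gamma<\gamma_N$ and $0<\lambda<1$. There is $c=c(N,\gamma,\lambda)\in(0,1]$ with the following property. For all $K\ge2N/\lambda$, all lists and all $\sigma\in(0,1]$, at least a fraction $c$ of the vectors $\mathbf k\in\mathcal S_\lambda$ satisfy
$$\beta_\sigma(\mathbf k)\ge cK\sigma^{1/\gamma}-1.$$

*Proof:* We bound a weighted sum of overlaps from below by Lemma 2 and from above by (3).

*Step 1: constants.* By (6), we can fix $x\in(1/N,1/2)$ and then $\eta\in(0,1/4)$ such that
$$\ell\triangleq x\log\frac{N-1}{N\big(1-(1-4\eta)^2x\big)}\ \ge\ \frac{1+\eta}{1-\eta}\,\gamma\,\omega(x).\tag{8}$$
Let $\psi(a)\triangleq(\min\{a,2x-a\})_+$. Riemann sums of a continuous, compactly supported function give
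$$\lim_{q\to\infty}\sum_{d\ge1}\frac{\psi(1-q/d)}d=\int_1^{1/(1-2x)}\psi(1-1/w)\frac{dw}w=\int_0^{2x}\frac{\psi(a)}{1-a}\,da=\omega(x).$$
Fix an integer $C_0\ge1/(\eta x)$ such that
$$\sum_{d\ge1}\frac{\psi(1-q/d)}d\le(1+\eta)\,\omega(x)\quad\text{for all }q\ge(1-2x)C_0.\tag{9}$$

Let $B$ be the largest integer such that $\beta_\sigma\ge B$ on at least a fraction $\eta$ of $\mathcal S_\lambda$. Then $\beta_\sigma>B$ on less than a fraction $\eta$. Put
$$\xi\triangleq\frac{\eta\lambda}{2N^2},\qquad d_0\triangleq C_0(B+1),\qquad d_1\triangleq\lfloor\xi K\rfloor.$$
It suffices to prove
$$d_0\ge\xi K(\eta\sigma^2/2)^{1/(2\gamma)}.\tag{10}$$
This is immediate if $d_0>d_1$, so assume $d_0\le d_1$.

*Step 2: counting progress vectors.* Let $k_0\triangleq\lceil(1-\lambda)K/N\rceil$ and $W\triangleq K-Nk_0$. Then $W\ge\lambda K/2$, and hence $d_1\le\eta W/N^2$. Write $z(w)\triangleq\binom{w+N-1}{N-1}$ and $Z\triangleq z(W+d_1)$. We have $|\mathcal S_\lambda|=z(W)\le Z$.

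For $d_0\le d\le d_1$, define
$$\mathcal B_{d,+1}\triangleq\{\mathbf k:|\mathbf k|=K-d,\ \min_nk_n\ge k_0\},$$
$$\mathcal B_{d,-1}\triangleq\{\mathbf k:|\mathbf k|=K+d,\ \min_nk_n\ge k_0+d\}.$$
Their sizes are $z(W-d)$ and $z(W-(N-1)d)$. Since $z(w)/z(w')\ge(w/w')^{N-1}$ for $w\le w'$,
$$|\mathcal B_{d,s}|\ge\Big(\frac{W-Nd_1}{W+d_1}\Big)^{N-1}Z\ge(1-\eta)Z.\tag{11}$$
For each $n$, the map $\mathbf k\mapsto\mathbf k+sd\mathbf e_n$ injects $\mathcal B_{d,s}$ into $\mathcal S_\lambda$. Therefore $\beta_\sigma(\mathbf k+sd\mathbf e_n)>B$ on at most a fraction $2\eta$ of $\mathcal B_{d,s}$.

*Step 3: lower bound.* Let $j_d\triangleq\lfloor xd\rfloor$ and
$$J\triangleq\frac1{N(N-1)}\sum_{n\ne m}\ \sum_{s=\pm1}\ \sum_{d=d_0}^{d_1}\frac1{d^2}\sum_{\mathbf k\in\mathcal B_{d,s}}\Delta_{nm}(\mathbf k,sj_d).$$
For $d\ge d_0$, we have $j_d-B\ge xd-(B+1)\ge(1-\eta)xd>0$. Apply Lemma 2 with $j=j_d$ and $r=xd$. By Step 2, the average of $y$ over $\mathcal B_{d,s}$ is at least
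$$(1-\eta)^2(1-2\eta)xd\ge(1-4\eta)xd.$$
The right side of (4) is increasing and convex in $y$, so its average is at least $d\ell$. By (11),
$$J\ge2(1-\eta)Z\ell\sum_{d=d_0}^{d_1}\frac1d\ge2(1-\eta)Z\ell\log\frac{\xi K}{d_0}.\tag{12}$$

*Step 4: upper bound.* Fix $n\ne m$. Each overlap splits into unit overlaps:
$$\Delta_{nm}(\mathbf k,j)=\sum_{0\le i,i'<j}\Delta_{nm}(\mathbf k+i\mathbf e_n+i'\mathbf e_m,1),$$
$$\Delta_{nm}(\mathbf k,-j)=\sum_{0\le i,i'<j}\Delta_{nm}\big(\mathbf k-(i+1)\mathbf e_n-(i'+1)\mathbf e_m,1\big).$$
Suppose that $\Delta_{nm}(\mathbf k',1)$ arises in $J$ from the indices $(s,d,\mathbf k,i,i')$. Then
$$q\triangleq s\,(K-1-|\mathbf k'|)=d-(i+i'+1)>(1-2x)d\ge(1-2x)C_0.$$
In particular $q>0$, so $\mathbf k'$ determines both $s$ and $q$.

Given $\mathbf k'$ and $d$, the pair $(i,i')$ determines $\mathbf k$. The number of possible pairs is
$$\big(\min\{d-q,\ 2j_d-(d-q)\}\big)_+\le d\,\psi(1-q/d).$$
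By (9), the total weight of $\Delta_{nm}(\mathbf k',1)$, summed over $s$, $d$ and $\mathbf k$, is at most $(1+\eta)\omega(x)$.

Every such $\mathbf k'$ has all entries at least $k_0$ and satisfies $|\mathbf k'|\le K+d_1$. These vectors lie on at most $Z$ lines parallel to $\mathbf e_m$. Hence (3) gives
$$J\le(1+\eta)\,\omega(x)\,Z\Lambda.\tag{13}$$

Combining (8), (12) and (13) yields
$$2\gamma\log\frac{\xi K}{d_0}\le\Lambda\le\log\frac2{\eta\sigma^2},$$
which is (10). ∎

A large square matrix with independent random unit rows has about $2K\sigma/\pi$ singular values below a small $\sigma$. By Theorem 2 and (7), no design improves the exponent of $\sigma$ by more than $O(N^{-1/2})$.

### C. Distortion and Noise Amplification

**Theorem 3 (Converse for Problem 1):** Let $N\ge3$ and $0<\gamma<\gamma_N$. There is $c_1>0$, depending only on $N$, $\gamma$ and the distribution of $T_n$, such that for all $L\ge1$, $\varepsilon\in[0,1]$ and $\nu\in(0,1]$,
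$$D^*\ge c_1\,\nu^2\Big(\varepsilon+\frac1L+\nu^{1/\gamma}\Big)^{1-2\gamma}.$$
Moreover, every scheme that uses only coordinate directions has $D\ge c_1$ whenever $\varepsilon+1/L\le c_1$.

*Proof:* The density of $1/T_n$ is bounded below on an interval, say with midpoint $v_0$. Substitute $1/T_n=wp_n$, which has Jacobian $w^{N-1}$, and integrate over $w$ near $Nv_0$. This gives $\lambda\in(0,1/4]$ and $\alpha_0>0$ such that $(p_1,\dots,p_{N-1})$ has density at least $\alpha_0$ wherever $\min_{n\in[N]}p_n\ge(1-2\lambda)/N$. Take $c$ from Theorem 2, decreased if necessary so that $c\le\lambda/N$.

Condition on the lists, which are independent of $\mathbf T$. We claim that there is a constant $\alpha>0$ such that, for every $\sigma\in(0,1]$,
$$\Pr\Big[\beta_\sigma(\mathbf k(\mathbf T))\ge K\big(c\sigma^{1/\gamma}-\varepsilon-1/L\big)\Big]\ge\alpha.\tag{14}$$
If $L<N/\lambda$, the threshold is negative and there is nothing to prove. So assume $K\ge N^2/\lambda$.

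For $\mathbf k\in\mathcal S_\lambda$, consider the event that $k_n\le Kp_n<k_n+1$ for all $n<N$. On this event $k_N-N\le Kp_N\le k_N$, so the density bound applies and the event has probability at least $\alpha_0K^{1-N}$. These events are disjoint, and $|\mathcal S_\lambda|\ge(\lambda K/2)^{N-1}/(N-1)!$.

On the event for $\mathbf k$, (1) gives $\sum_n(k_n(\mathbf T)-k_n)_+\le\varepsilon K+N-1$. Applying (2) to the componentwise maximum of $\mathbf k$ and $\mathbf k(\mathbf T)$, we get
$$\beta_\sigma(\mathbf k(\mathbf T))\ge\beta_\sigma(\mathbf k)-\varepsilon K-N+1.$$
Summing the probabilities over the vectors supplied by Theorem 2 proves (14).

Now put $\zeta\triangleq\varepsilon+1/L+\nu^{1/\gamma}$ and $\sigma\triangleq(2\zeta/c)^\gamma$, so that $\sigma\ge\nu$. Suppose first that $\sigma\le1$. Each eigenvalue below $\sigma^2$ contributes at least $\nu^2/(2\sigma^2)$ to the trace in Lemma 1. By (14),
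$$D\ge\frac{\alpha\zeta\nu^2}{2\sigma^2}=\frac\alpha2\Big(\frac c2\Big)^{2\gamma}\nu^2\zeta^{1-2\gamma}.$$
If $\sigma>1$, then $c/2<\zeta\le3$. Since $\operatorname{tr}S_{\mathbf k(\mathbf T)}\le2K$, Lemma 1 and Jensen's inequality give $D\ge\nu^2/3$, which suffices.

For coordinate directions, $S_{\mathbf k}$ is diagonal with integer entries, so every eigenvalue below one is zero. Then (14) with $\sigma=1$ gives $D\ge\alpha(c-\varepsilon-1/L)$, which proves the last claim. ∎

The last claim shows that no choice of redundancies or orders for partial derivatives approaches the ideal runtime. Coded directions do approach it, and Theorems 1 and 3 give the cost. For sufficiently large $L$, and with $c_2>0$ independent of $L$, $\varepsilon$ and $\nu$,
$$c_2\,\nu^{1/\gamma}\le D^*\le4\nu\qquad(\varepsilon=0),\tag{15}$$
$$\frac{c_2\,\nu^2}{\varepsilon^{2\gamma-1}}\le D^*\le\frac{4\nu^2}\varepsilon\qquad(\varepsilon\ge\nu).\tag{16}$$
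The workers compute $\log_2(1/\nu)$ accurate bits, and the master obtains $\log_2(1/\sqrt D)$. By (15), as $\nu\to0$, the best fraction of bits retained at the ideal runtime lies between $1/2$ and $1/(2\gamma_N)=1/2+O(N^{-1/2})$.

Theorem 2 also has a consequence that involves no distributions. It applies to coded matrix-vector multiplication, with the $u_{n,t}$ as the encoding vectors.

**Corollary 1 (Worst-Case Noise Amplification):** Let $N\ge3$ and $0<\gamma<\gamma_N$. Suppose that $N$ lists of vectors of norm at most one in $\mathbb C^K$ satisfy $S_{\mathbf k}\succeq\sigma^2I$ whenever $|\mathbf k|=K+t$, where $t\in\mathbb N$ and $\sigma\in(0,1]$. Then
$$\frac1\sigma\ge c_3\Big(\frac K{t+1}\Big)^\gamma$$
for some $c_3=c_3(N,\gamma)>0$. Conversely, for fixed $\varepsilon\in(0,1]$, $t=\lceil\varepsilon K\rceil$ and large $K$, there are real lists with $1/\sigma\le10/\varepsilon$.

*Proof:* By (2), $\beta_\sigma\le t$ on $\mathcal S_{1/2}$. For $K\ge4N$, Theorem 2 gives $t+1\ge cK\sigma^{1/\gamma}$. Smaller $K$ are absorbed into $c_3$.

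For the second claim, take standard Gaussian vectors. The least singular value of a $(K+t)\times K$ standard Gaussian matrix is below $\sqrt{K+t}-\sqrt K-a$ with probability at most $e^{-a^2/2}$ [16]. Here $\sqrt{K+t}-\sqrt K\ge0.4\,\varepsilon\sqrt K$. Set $a=0.2\,\varepsilon\sqrt K$ and take a union bound over at most $(2K+1)^N$ progress vectors. With probability tending to one, all least singular values are at least $0.2\,\varepsilon\sqrt K$ and all vectors used have norm at most $2\sqrt K$. Divide the vectors by $2\sqrt K$. ∎

The case $t=0$ covers universally decodable matrices with unit rows. Their worst condition number is $\Omega(K^{1/5})$ for three workers (see Sec. VII) and at least $K^{1-O(N^{-1/2})}$ for fixed $N$ and large $K$.

## VI. Analysis of the Assumptions

In this section, a vector is identified with the polynomial that has it as its coefficient sequence.

### A. Sequential Computation

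The proof of Theorem 2 uses that a worker's first $k$ directions are among its first $k+1$. Without this nesting, the amplification is bounded independently of the dimension. The following construction is a Chinese remainder code, modeled on the exponential bases generated by sine-type functions [17].

**Theorem 4 (Workers That Know Their Own Progress):** For each $n\in[N]$ and $k\in\mathbb N$, there is a real $k\times L$ matrix $U_{n,k}$ with rows of norm at most one and the following property. Whenever $\sum_nk_n\ge L$, the stack of $U_{1,k_1},\dots,U_{N,k_N}$ has least singular value at least $(30N)^{-N}$.

*Proof:* Omit the workers with $k_n=0$. Let $a_n$ be the unique number of the form $2^{i+n/N}$, $i\in\mathbb Z$, in $[1/k_n,2/k_n)$. Put $f_n(z)\triangleq z^{k_n}-e^{-k_na_n}$ and $r_n\triangleq g\bmod f_n$, and define $U_{n,k_n}g\triangleq0.9\,r_n$. Each row has squared norm at most $0.81/(1-e^{-2})<1$.

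The roots of $f_n$ are equally spaced on the circle of radius $e^{-a_n}$. For $m\ne n$, we have $|\log_2(a_n/a_m)|\ge1/N$ and $k_ma_m\in[1,2)$. Hence, at each root $z$ of $f_n$,
$$|f_m(z)|\ge|e^{-k_ma_n}-e^{-k_ma_m}|\ge e^{-2}(1-2^{-1/N})\ge\frac1{2e^2N}.$$

Since $\deg g<\sum_nk_n$, partial fractions give $g=\sum_nh_n\prod_{m\ne n}f_m$ with $\deg h_n<k_n$. At the roots of $f_n$, we have $h_n=r_n/\prod_{m\ne n}f_m$. By Parseval's identity, the root mean square over these roots of any polynomial $h$ of degree below $k_n$ lies in $[e^{-2}\|h\|,\|h\|]$. Thus $\|h_n\|\le e^2(2e^2N)^{N-1}\|r_n\|$.

Multiplication by $f_m$ at most doubles the norm. Therefore
$$\|g\|\le e^2(4e^2N)^{N-1}\sum_n\|r_n\|\le(30N)^N\Big(\sum_n\|U_{n,k_n}g\|^2\Big)^{1/2}.\qquad∎$$

Suppose that each worker is told only how many directions it will finish. Using these matrices in the scheme of Sec. III then gives $D\le(30N)^{2N}\nu^2$ for all $\varepsilon\ge N/L$. The number of lost bits no longer grows as $\varepsilon$ and $\nu$ decrease.

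### B. Number of Workers

For $N=2$, the workers can traverse the standard basis in opposite orders. Then $S_{\mathbf k}=I$ whenever $|\mathbf k|=K$, so the condition $N\ge3$ is necessary.

For $N=3$, the exponent in Corollary 1 cannot exceed $1/2$. We show this with the van der Corput points $z_0\triangleq1$ and $z_{2^m+i}\triangleq e^{\mathrm i\pi/2^m}z_i$ for $0\le i<2^m$. Their stability for interpolation is studied in [18].

**Lemma 3 (Three Workers):** There are three lists of unit vectors in $\mathbb C^K$ such that $A_{\mathbf k}$ has least singular value at least $1/(7\sqrt K)$ whenever $|\mathbf k|=K$.

*Proof:* Let $C_k$ be the least constant such that $\|h\|\le C_kY$ for all $h$ of degree below $k$, where $Y^2\triangleq\sum_{i<k}|h(z_i)|^2$. Set $C_0=0$.

Write $k=2^m+k'$ with $0\le k'<2^m$. Write $h=h_0+(z^{2^m}-1)h_1$ with $\deg h_0<2^m$ and $\deg h_1<k'$. Let $Y_0$ and $Y_1$ be the norms of the values of $h$ at the first $2^m$ points and at the remaining $k'$ points.

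The first points are the $2^m$-th roots of unity, so $\|h_0\|=2^{-m/2}Y_0$. The remaining points are a rotation of the first $k'$ points and satisfy $z^{2^m}=-1$. On them $2h_1=h_0-h$, and the values of $h_0$ have norm at most $Y_0$. Hence $\|h_1\|\le C_{k'}(Y_0+Y_1)/2\le C_{k'}Y/\sqrt2$. Since $\|h\|\le\|h_0\|+\sqrt2\|h_1\|$, we get $C_k\le2^{-m/2}+C_{k'}$. It follows that $C_k\le2+\sqrt2$.

Let workers 1 and 2 read the coefficients of $g\in\mathbb C^K$ from opposite ends. Let worker 3 output $g(z_i)/\sqrt K$ for $i=0,1,\dots$, and call its vector of outputs $y$. Write $g=g_0+z^{k_1}h$, where $g_0$ contains the coefficients that were read and $\deg h<k_3$.

The points of worker 3 are roots of unity of a common order in $[K,2K)$. So the values of $g_0$ there have norm at most $\sqrt{2K}\|g_0\|$. Consequently,
$$\|g\|\le\|g_0\|+(2+\sqrt2)\big(\sqrt K\|y\|+\sqrt{2K}\|g_0\|\big)\le7\sqrt K\,\|A_{\mathbf k}g\|.\qquad∎$$

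## VII. Numerical Results

Table I evaluates the ratio in (6) at selected values of $x$. The last column is the resulting limit from (15) on the fraction of bits retained at the ideal runtime. Random directions retain at least the fraction $1/2$ for every $N$.

**Table I: Exponents of the converse**

| $N$ | $x$ | $\gamma_N$ at least | Fraction of bits retained, at most |
|---|---|---|---|
| 3 | $\to1/2$ | 0.207 | no restriction |
| 8 | 0.36 | 0.524 | 0.96 |
| 20 | 0.25 | 0.695 | 0.72 |
| 50 | 0.18 | 0.805 | 0.63 |
| 200 | 0.10 | 0.901 | 0.56 |

Corollary 1 gives polynomial amplification for every $N\ge3$. The distortion bound for general directions improves on the order $\nu^2$ once $\gamma_N>1/2$, which holds for $N\ge8$. These are asymptotic exponents. The constants in front depend on $N$ and have not been optimized.

## VIII. Conclusion

Schemes built from partial derivatives cannot fully utilize three or more partial stragglers. Coding across coordinates can, but it amplifies the evaluation errors. At $1+\varepsilon$ times the ideal runtime, the minimum distortion for large models is $\nu^2/(\varepsilon+\nu)$, up to constants and $O(N^{-1/2})$ in the exponents, and random directions attain it. The loss is absent for two workers and bounded for workers that know their final progress. It remains open to find the exact exponent for each fixed $N$. For the worst-case amplification with three workers over the complex numbers, it lies between $0.207$ and $1/2$.
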